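\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\sign{\mathrm{sign}}
\def\tbeta{\widetilde{\beta}}
\def\teps{\widetilde{\epsilon}}

\title{A Short Proof of the Oracle Property of Bayesian Shrinkage\\ for Structured High-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EMSHS estimator of Chang, Kundu and Long is a weighted lasso whose weights are estimated together with the error variance and smoothed over a graph. Its authors showed that it is selection consistent, asymptotically normal and asymptotically unique. We give a short elementary proof of this theorem. One lower bound on the weights controls the false positives, and uniqueness follows by comparing two solutions at a single vertex. The proof applies to every fixed point of the EM algorithm and covers fixed and diverging dimensions together. It needs neither partial orthogonality nor a tightening prior on the variance.
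\end{abstract}

\noindent Keywords: Bayesian shrinkage; EM algorithm; maximum principle; oracle property; sparse eigenvalues.

\section{Introduction}

In many regression problems, notably in genomics, the predictors are the vertices of a known network. Chang, Kundu and Long (2016, 2018), hereafter CKL, use this information by giving each coefficient its own Laplace prior and correlating the log-shrinkage parameters along the edges. They call the resulting posterior mode EMSHS. Their main result, Theorem 2, is an oracle property for a diverging number of predictors, and their Theorem 1 is the version for fixed dimension. Our numbering and comparisons refer to the 2016 preprint; we have not consulted the supplement to the journal version.

Oracle properties of other nonconvex procedures are well understood. Zhang (2013) analyzed a reweighted lasso by testing its optimality conditions against the oracle least squares estimator. Zhang and Zhang (2012) related global solutions to sparse local ones, and Feng and Zhang (2019) included non-separable penalties. Loh and Wainwright (2017) proved support recovery and uniqueness of stationary points without incoherence, for separable penalties whose concavity is dominated by the curvature of the loss.

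The EMSHS penalty is far more concave than this, and its coordinates interact through both the graph and the variance. The only proof of its oracle property known to us is that of CKL. That proof has seven lemmas. It bounds the weights in several regimes, brackets them between two auxiliary systems, and separates true from false variables by a partial orthogonality condition. Uniqueness is then argued from a block decomposition of the Hessian, and fixed dimension needs a different selection argument.

We replace the regimes and the auxiliary systems by one inequality: a weight and its coefficient cannot both be small. We replace the Hessian by a comparison at the vertex where two solutions differ most. Several ingredients are borrowed. From CKL we take the evaluation of the shrinkage equation at its extreme indices, the resulting estimate of weight times coefficient, and the idea of bounding the weights of the true variables first crudely and then sharply. The comparison with the oracle estimator follows Zhang (2013). Counting selected variables through an upper sparse eigenvalue is a standard lasso device (Zhang and Huang, 2008; Bickel et al., 2009). No result from these papers is assumed.

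Section 2 describes the estimator, Section 3 states the theorems, and Section 4 is a brief discussion. The proofs are in the Appendix.

\section{Methodology}

\subsection{Model Specification}

Let $y\in\mathbb{R}^n$ be the response and let $X$ have columns $x_1,\dots,x_p$. The working graph on $\{1,\dots,p\}$ has edge set $E$ and maximum degree $L$, and $k\sim j$ denotes adjacency. We write $\|\cdot\|$ for the Euclidean or operator norm.

In the model of CKL, $y\sim\cN(X\beta,\sigma^2I)$, the coefficient $\beta_j$ is Laplace with rate $e^{\alpha_j}/\sigma$, and $\sigma^2$ is inverse gamma with parameters $a_\sigma,b_\sigma>0$. The vector $\alpha$ is $\cN(\mu\mathbf{1},\nu\Omega^{-1})$, where $\nu>0$ and $\Omega$ is the identity plus the graph Laplacian with edge weights $\omega_{jk}>0$. These have joint density proportional to $|\Omega|^{-1/2}\prod_E\omega_{jk}^{a_\omega-1}e^{-b_\omega\omega_{jk}}$, with $a_\omega,b_\omega>0$.

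Put $N=n+p+2a_\sigma+2$. After the $\omega_{jk}$ are integrated out, the negative log posterior of $\theta=(\beta,\sigma^2,\alpha)$ is, up to a constant,
\begin{align}
F(\theta)={}&N\log\sigma+\frac{\|y-X\beta\|^2+2b_\sigma}{2\sigma^2}
+\sum_{j=1}^p\Big\{\frac{e^{\alpha_j}|\beta_j|}{\sigma}+\frac{(\mu+\nu-\alpha_j)^2}{2\nu}\Big\}\nonumber\\
&+a_\omega\sum_{(j,k)\in E}\log\Big\{1+\frac{(\alpha_j-\alpha_k)^2}{2\nu b_\omega}\Big\}.\label{eq:F}
\end{align}

\subsection{EM Algorithm}

The E-step replaces the last term of \eqref{eq:F} by a quadratic with the same gradient at the current $\alpha$. The M-step minimizes in $\beta$ and in $\sigma$, and takes a descent step in $\alpha$. Fixed points of the algorithm therefore satisfy the first-order conditions for $F$, as do all local minimizers. To write these conditions, set
\[
\xi_j=\sigma e^{\alpha_j},\qquad t_j=\mu+\nu-\alpha_j,\qquad g=X'(y-X\beta),\qquad
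\psi(s)=\frac{a_\omega s}{b_\omega+s^2/(2\nu)}.
\]
The conditions for $\beta_j$, $\sigma$ and $\alpha_j$ are, respectively,
\begin{gather}
|g_j|\le\xi_j,\qquad g_j\beta_j=\xi_j|\beta_j|,\label{eq:beta}\\
N\sigma^2=2b_\sigma+\|y-X\beta\|^2+\sum_j\xi_j|\beta_j|=2b_\sigma+y'(y-X\beta),\label{eq:sigma}\\
\frac{\nu}{\sigma^2}\,\xi_j|\beta_j|=t_j+\sum_{k\sim j}\psi(t_j-t_k).\label{eq:alpha}
\end{gather}
The second equality in \eqref{eq:sigma} uses \eqref{eq:beta}. We call any $\theta$ satisfying \eqref{eq:beta}--\eqref{eq:alpha} a \emph{solution}. This includes the maximum a posteriori (MAP) estimator, every local mode and every EM fixed point.

\begin{pro}\label{pro:exist}
$F$ attains its minimum. In particular, a solution exists.
\end{pro}

\subsection{Role of Shrinkage Parameters}

By \eqref{eq:beta}, $\beta$ is a lasso fit with weights $\xi_j=\sigma e^{\mu+\nu}e^{-t_j}$. Under the tuning of Section 3, equation \eqref{eq:alpha} allows a weight to fall far below $\sigma e^{\mu+\nu}$ only if $\xi_j|\beta_j|$ is of order $n^r$, where $r>0$. So $\xi_j+n|\beta_j|$ is always at least of order $n^{(1+r)/2}$. For a falsely selected variable, the same sum turns out to be at most of the order of the noise level $\{n\log(np)\}^{1/2}$, which is smaller. The Appendix makes this precise.

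The graph enters only through three properties of $\psi$. It is odd, it has the sign of its argument, and $|\psi'|\le a_\omega/b_\omega$.

\section{Theoretical Properties}

Suppose that $y=X\beta_0+\epsilon$, where $\epsilon\sim\cN(0,\sigma_0^2I)$ is independent of the possibly random matrix $X$. The columns satisfy $\mathbf{1}'x_j=0$ and $\|x_j\|^2=n$, and $\Sigma=X'X/n$. Let $\cA_0$ be the support of $\beta_0$ and $q=|\cA_0|$. Let $\widehat\theta=(\widehat\beta,\widehat\sigma^2,\widehat\alpha)$ be any measurable choice of solution, and let $\cA_n$ be the support of $\widehat\beta$.

Index sets used as subscripts denote subvectors and submatrices, and dependence on $n$ is mostly suppressed. We write $f=\Theta(h)$ if $f=O(h)$ and $h=O(f)$.

\subsection{Oracle Property for Fixed $p$}

For fixed $p$, the conditions of CKL are as follows.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $\|\beta_0\|=1$ and $\min_{j\in\cA_0}|\beta_{0j}|\ge C_\beta>0$.
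\item $\Sigma\to_p\Sigma_0$, a positive definite matrix.
\item $\mu=R\log n+o(\log n)$, with $1/2<R<1$.
\item $\nu=\Theta(n^{-r}\log n)$, with $0<r<R-1/2$.
\item $a_\omega/b_\omega\to0$.
\item $a_\sigma$ and $b_\sigma$ are positive constant multiples of $n^z$, with $0\le z<1$.
\end{enumerate}

\begin{thm}\label{thm:fixed}
Under (A1)--(A6),
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $P(\cA_n=\cA_0)\to1$;
\item $n^{1/2}(\widehat\beta_{\cA_0}-\beta_{0\cA_0})\to_d\cN(0,\sigma_0^2\Sigma_{0\cA_0\cA_0}^{-1})$;
\item with probability tending to one, there is exactly one solution.
\end{enumerate}
\end{thm}

\subsection{Oracle Property for Diverging $p$}

For diverging $p$, CKL assume the following.
\begin{enumerate}[label=(B\arabic*),itemsep=0pt]
\item $p=O(\exp(n^U))$, with $0\le U<1$.
\item $q=O(n^u)$, with $0\le u<(1-U)/2$.
\item $\|\beta_0\|=1$ and $\min_{j\in\cA_0}|\beta_{0j}|\ge C_\beta q^{-1/2}$, with $C_\beta>0$.
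\item Almost surely, $\lambda_{\min}(\Sigma_{\cS\cS})>\tau_1$ whenever $|\cS|\le n$, and $\lambda_{\max}(\Sigma)<\tau_2$, with $0<\tau_1<\tau_2<\infty$.
\item Almost surely, $\|\Sigma_{\mathcal{BC}}\|^2\le\rho_n^2\|\Sigma_{\mathcal{BB}}\|\|\Sigma_{\mathcal{CC}}\|$ for all $\mathcal{B}\subset\cA_0$ and $\mathcal{C}\subset\cA_0^c$, with $\rho_n=O(n^{-1/2})$.
\item $\mu=R\log n+\frac12\log(1+p/n)+o(\log n)$, with $(U+1)/2<R<1-u$.
\item $\nu=\Theta((1+p/n)^{-1}n^{-r}\log n)$, with $0<r<R-1/2$.
\item $La_\omega/b_\omega\to0$.
\item $a_\sigma$ and $b_\sigma$ are positive constant multiples of $n^z$, with $1-r<z<1$.
\end{enumerate}
Our proof uses only the following weaker conditions, in which $m=\lceil n^{1-r}\log^2n\rceil$.
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item (B3) and (B8) hold, and $q$, $\mu$, $\nu$ have the rates in (B2), (B6), (B7) for some exponents with $r>0$, $u\ge0$ and $r+1/2<R<1-u$.
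\item $a_\sigma+b_\sigma=o(n)$.
\item $m\log p=o(n)$, and there are constants $0<\tau_1<\tau_2<\infty$ such that, with probability tending to one, the eigenvalues of all $\Sigma_{\cS\cS}$ with $|\cS|\le m$ lie in $[\tau_1,\tau_2]$.
\end{enumerate}

Conditions (B1)--(B9) imply (C1)--(C3). The only point to check is the growth of $p$. Since $\Sigma$ has unit diagonal and rank at most $n$, (B4) gives $p=\operatorname{tr}\Sigma\le\tau_2n$, and so $m\log p=o(n)$.

\begin{thm}\label{thm:main}
Assume (B1)--(B9), or only (C1)--(C3). Then
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $P(\cA_n=\cA_0)\to1$;
\item for every sequence of nonzero $\gamma_n\in\mathbb{R}^q$, with $s_n^2=\gamma_n'\Sigma_{\cA_0\cA_0}^{-1}\gamma_n$,
\[
n^{1/2}s_n^{-1}\gamma_n'(\widehat\beta_{\cA_0}-\beta_{0\cA_0})\to_d\cN(0,\sigma_0^2);
\]
\item with probability tending to one, there is exactly one solution.
\end{enumerate}
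\end{thm}

\begin{rem}\label{rem:var}
The proof also gives sign consistency and $(1+p/n)\widehat\sigma^2\to_p\sigma_0^2$, both of which CKL noted.
\end{rem}

\begin{rem}\label{rem:sharp}
The trace bound shows that (B4) excludes the exponential growth permitted by (B1). Condition (C3) does allow such growth, up to an exponent that is sharp in the following example.

Assume (C1) and (C2), with $p=\lfloor\exp(n^U)\rfloor$, $0<U<1$, $\cA_0=\{1\}$ and no edges. Fix $x_1$. For $j>1$ let $x_j=n^{1/2}w_j/\|w_j\|$, where the $w_j$ are independent standard Gaussian vectors in $\{\mathbf{1},x_1\}^\perp$. If $U<r$, then (C3) holds. If $U>r$, the MAP estimator has $P(\cA_n=\cA_0)\to0$. For $r<U<2R-1$, the example is compatible with all of (B1)--(B9) except (B4).
\end{rem}

\section{Discussion}

The proof shows that two assumptions of CKL can be dropped. Partial orthogonality (B5) is unnecessary because the true and false variables are handled in one quadratic inequality. The restriction $z>1-r$ in (B9) served to bound $\widehat\sigma$ from below. Here every solution is first shown to be sparse, and the residuals then supply that bound. Hence the theory now covers the choice $a_\sigma=b_\sigma=1$ used in the numerical work of CKL, and Theorem \ref{thm:fixed} becomes a special case of Theorem \ref{thm:main}.

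We have kept (B8), under which the smoothing over the graph is asymptotically weak. The theorems therefore do not quantify the benefit of a correctly specified graph.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, \textbf{37}, 1705--1732.

Chang, C., Kundu, S. and Long, Q. (2016, 2018) Scalable Bayesian variable selection for structured high-dimensional data. arXiv:1604.07264; \emph{Biometrics}, \textbf{74}, 1372--1382.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366. North-Holland.

Feng, L. and Zhang, C.-H. (2019) Sorted concave penalized regression. \emph{Ann. Statist.}, \textbf{47}, 3069--3098.

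Loh, P.-L. and Wainwright, M. J. (2017) Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, \textbf{45}, 2455--2482.

Zhang, C.-H. and Huang, J. (2008) The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Ann. Statist.}, \textbf{36}, 1567--1594.

Zhang, C.-H. and Zhang, T. (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, \textbf{27}, 576--593.

Zhang, T. (2013) Multi-stage convex relaxation for feature selection. \emph{Bernoulli}, \textbf{19}, 2277--2293.
\par\endgroup

\section*{Appendix}

\subsection*{Proof of Proposition \ref{pro:exist}}

We have $F\ge N\log\sigma+b_\sigma/\sigma^2+\|t\|^2/(2\nu)+\sum_je^{\alpha_j}|\beta_j|/\sigma$. On a sublevel set of $F$, this bounds first $\log\sigma$ and $\alpha$, and then $\beta$. As $F$ is continuous, it attains its minimum. \qed

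\subsection*{Proof of Theorem \ref{thm:main}}

Assume (C1)--(C3). Let $\tbeta$ be the least squares estimator on $\cA_0$, extended by zeros. Its residual $\teps=y-X\tbeta$ satisfies $X_{\cA_0}'\teps=0$. Put $\eta=2\sigma_0\{n\log(np)\}^{1/2}$. By (C3),
\begin{equation}\label{eq:eta}
\eta\,m^{1/2}=o(n),\qquad\text{and hence}\qquad\eta=o(n^{(1+r)/2}).
\end{equation}
Let $\cE$ be the event that the eigenvalue bounds in (C3) hold and that
\[
\max_j|x_j'\teps|\le\eta,\qquad
\tfrac12\sigma_0^2n\le\|\teps\|^2\le2\sigma_0^2n,\qquad
\|\tbeta-\beta_0\|\le\tfrac12C_\beta q^{-1/2}.
\]
Then $P(\cE)\to1$. To see this, condition on an $X$ satisfying the eigenvalue bounds. Each $x_j'\teps$ is centered Gaussian with variance at most $n\sigma_0^2$, so the first inequality fails with probability at most $2p(np)^{-2}$. For the second, $\|\teps\|^2/\sigma_0^2\sim\chi^2_{n-q}$. For the third, $\mathbb{E}\|\tbeta-\beta_0\|^2\le\sigma_0^2q/(\tau_1n)=o(1/q)$ because $u<1/2$, and Markov's inequality applies.

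The four lemmas below are deterministic. In them $n$ is large, the data lie in $\cE$, $\theta$ is any solution, $\cA$ is the support of $\beta$, and $d=\beta-\tbeta$. All order symbols are uniform over such data, solutions and indices. We use throughout that $\|y\|^2=\|X\tbeta\|^2+\|\teps\|^2=O(n)$ and $N=(1+o(1))(n+p)$.

\begin{lem}\label{lem:sparse}
$|\cA\cup\cA_0|\le m$, $\|\beta\|=O(1)$ and $N\sigma^2=\Theta(n)$.
\end{lem}

\begin{proof}
At an index minimizing $t_j$, the sum in \eqref{eq:alpha} is nonpositive. Hence all $t_j\ge0$. Now add \eqref{eq:alpha} over $j$. The edge terms cancel because $\psi$ is odd, so \eqref{eq:sigma} gives $\sum_jt_j\le N\nu$.

Choose $\cS\subset\cA$ with $|\cS|=\min(|\cA|,m)$. By \eqref{eq:beta} and \eqref{eq:sigma},
\[
\sigma^2e^{2\mu}\sum_{j\in\cS}e^{-2t_j}\le\|\xi_\cS\|^2=\|X_\cS'(y-X\beta)\|^2\le\tau_2nN\sigma^2.
\]
Since $1\le2t_j+e^{-2t_j}$, it follows that
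\[
|\cS|\le2N\nu+\tau_2nNe^{-2\mu}=O(n^{1-r}\log n)+n^{2-2R+o(1)}=o(m).
\]
Thus $|\cA|=o(m)$. Also $q=o(m)$, which proves the first claim.

Next, $\beta'g\ge0$ gives $\|X\beta\|\le\|y\|$. Hence $\|\beta\|=O(1)$ by the lower eigenvalue bound, and $N\sigma^2=O(n)$ by \eqref{eq:sigma}. Finally, $d$ has bounded norm and at most $m$ nonzero entries, so by \eqref{eq:sigma} and \eqref{eq:eta},
\[
N\sigma^2\ge\|\teps-Xd\|^2\ge\|\teps\|^2-2\eta\,m^{1/2}\|d\|\ge\tfrac12\sigma_0^2n-o(n).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:weights}
For every $j$ we have $\xi_j\le n^{R+o(1)}$, $\xi_j|\beta_j|=O(n^r)$ and, for a constant $c>0$,
\begin{equation}\label{eq:gap}
\xi_j+n|\beta_j|\ge c\,n^{(1+r)/2}.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:sparse} and the rates for $\mu$ and $\nu$,
\[
\xi_j=n^{R+o(1)}e^{-t_j},\qquad K:=\sigma^2/\nu=\Theta(n^r/\log n).
\]
The first claim follows from $t_j\ge0$. At an index maximizing $t_j$, the sum in \eqref{eq:alpha} is nonnegative, so $Kt_j\le\xi_j|\beta_j|\le n^{R+o(1)}e^{-t_j}$. As $R<1$, this forces $\max_jt_j\le\log n$. Every sum in \eqref{eq:alpha} is therefore at most $(La_\omega/b_\omega)\log n$ in absolute value, and (B8) gives
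\[
\xi_j|\beta_j|=K\{t_j+o(\log n)\}\qquad\text{for all }j.
\]
This proves the second claim. For \eqref{eq:gap} we may suppose that $\xi_j\le n^{(1+r)/2}$. Then $t_j\ge(r/2)\log n$, because $R>r+1/2$. The last display gives $\xi_j|\beta_j|\ge cn^r$, and so $n|\beta_j|\ge cn^{(1+r)/2}$.
\end{proof}

\begin{lem}\label{lem:oracle}
$\sign(\beta)=\sign(\beta_0)$, $\min_{j\in\cA_0}|\beta_j|\ge\frac14C_\beta q^{-1/2}$, $\|\xi_{\cA_0}\|=o(n^{1/2})$ and $\|d\|=o(n^{-1/2})$.
\end{lem}

\begin{proof}
Since $X'Xd=X'\teps-g$, Lemma \ref{lem:sparse} gives
\[
\tau_1n\|d\|^2\le\|Xd\|^2=\sum_jd_j(x_j'\teps-g_j).
\]
For $j\in\cA_0$ we have $x_j'\teps=0$, so the $j$th term is at most $\xi_j|d_j|$. For $j\notin\cA_0$ we have $d_j=\beta_j$, so the term is at most $(\eta-\xi_j)|\beta_j|$. By \eqref{eq:eta} and \eqref{eq:gap}, this is at most $\frac12\tau_1nd_j^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:basic}
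\|d\|\le2\|\xi_{\cA_0}\|/(\tau_1n).
\end{equation}

We apply \eqref{eq:basic} twice. The bound $\xi_j\le n^{R+o(1)}$ gives $\|d\|\le q^{1/2}n^{R-1+o(1)}=o(q^{-1/2})$, as $R+u<1$. By (B3) and the definition of $\cE$, each $\beta_j$ with $j\in\cA_0$ then has the sign of $\beta_{0j}$ and modulus at least $\frac14C_\beta q^{-1/2}$. The bound $\xi_j|\beta_j|=O(n^r)$ now gives $\|\xi_{\cA_0}\|=O(qn^r)=o(n^{1/2})$, as $u+r<1/2$. Hence $\|d\|=o(n^{-1/2})$.

Finally, an index $j\in\cA\setminus\cA_0$ would satisfy
\[
\xi_j+n|\beta_j|=|x_j'\teps-x_j'Xd|+n|d_j|\le\eta+(\tau_2^{1/2}+1)\,n\|d\|=o(n^{(1+r)/2}),
\]
contrary to \eqref{eq:gap}.
\end{proof}

\begin{lem}\label{lem:unique}
There is at most one solution.
\end{lem}

\begin{proof}
Let $\theta$ and $\theta^*$ be solutions. Write $\Delta f=f(\theta^*)-f(\theta)$ and $D=\max_j|\Delta\log\xi_j|$, so that $|\Delta\xi_j|\le(\xi_j+\xi_j^*)D$. Both coefficient vectors have the sign pattern of $\beta_0$, so \eqref{eq:beta} and Lemma \ref{lem:oracle} give
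\[
\tau_1n\|\Delta\beta\|\le\|\Delta g_{\cA_0}\|=\|\Delta\xi_{\cA_0}\|\le o(n^{1/2})\,D.
\]
By \eqref{eq:sigma}, $N|\Delta(\sigma^2)|=|y'X\Delta\beta|\le O(n)\|\Delta\beta\|$. Combining these with $q=o(n)$ and the lower bounds on $N\sigma^2$ and $|\beta_j|$ in Lemmas \ref{lem:sparse} and \ref{lem:oracle}, we get
\begin{equation}\label{eq:small}
|\Delta\log\sigma|+\max_{j\in\cA_0}\big|\Delta\log|\beta_j|\big|\le o(1)\,D.
\end{equation}

Suppose that $D>0$. After exchanging the two solutions if necessary, some $j$ has $\Delta\log\xi_j=-D$. Consider \eqref{eq:alpha} at this $j$ as we pass from $\theta$ to $\theta^*$.

The left side does not increase. If $j\notin\cA_0$, it is zero at both solutions. If $j\in\cA_0$, its logarithm changes by $-(1+o(1))D$, by \eqref{eq:small}.

The right side strictly increases. Indeed $t_k=\mu+\nu+\log\sigma-\log\xi_k$ for all $k$, so $\Delta t_j=(1+o(1))D$ and $|\Delta(t_j-t_k)|\le2D$. The change is therefore at least $(1+o(1)-2La_\omega/b_\omega)D>0$.

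This contradiction shows that $D=0$. The bounds above then give $\Delta\beta=0$ and $\Delta\sigma=0$, and hence $\Delta\alpha=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $P(\cE)\to1$, part (a) follows from Lemma \ref{lem:oracle}, and part (c) from Proposition \ref{pro:exist} and Lemma \ref{lem:unique}.

For (b), given any $X$ with $\Sigma_{\cA_0\cA_0}$ invertible, the variable $n^{1/2}s_n^{-1}\gamma_n'(\tbeta_{\cA_0}-\beta_{0\cA_0})$ is exactly $\cN(0,\sigma_0^2)$. On $\cE$ we have $s_n^2\ge\|\gamma_n\|^2/\tau_2$, so replacing $\tbeta$ by $\widehat\beta$ changes this variable by at most $(\tau_2n)^{1/2}\|d\|=o(1)$. Slutsky's theorem gives (b).
\end{proof}

Remark \ref{rem:var} follows from Lemma \ref{lem:oracle}, since on $\cE$ equation \eqref{eq:sigma} reads $N\sigma^2=2b_\sigma+\|\teps\|^2-y'Xd=\|\teps\|^2+o(n)$.

\subsection*{Proof of Theorem \ref{thm:fixed}}

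For fixed $p$ we have $L\le p$ and $1+p/n\to1$. So (A1)--(A6) imply (C1)--(C3) with $u=0$, $\tau_1=\lambda_{\min}(\Sigma_0)/2$ and $\tau_2=2\lambda_{\max}(\Sigma_0)$. Theorem \ref{thm:main} gives (a) and (c). For constant $\gamma_n=\gamma$ we have $s_n^2\to_p\gamma'\Sigma_{0\cA_0\cA_0}^{-1}\gamma$, and (b) follows by the Cram\'er--Wold device. \qed

\subsection*{Proof of Remark \ref{rem:sharp}}

This argument is not needed for either theorem.

Let $U<r$, so that $m\log p=o(n)$. For $l\le k$, the singular values of a $k\times l$ standard Gaussian matrix all lie within $l^{1/2}+s$ of $k^{1/2}$, with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $k=n-2$ and $s=n^{1/2}/4$, and apply a union bound over the at most $p^m=e^{o(n)}$ nonempty sets of at most $m$ vectors $w_j$. With probability tending to one, all their singular values, including the norms $\|w_j\|$, lie in $[n^{1/2}/2,2n^{1/2}]$. This gives (C3) with $\tau_1=1/16$ and $\tau_2=16$.

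Let $U>r$. Given $\epsilon$, the variables $w_j'y=w_j'\epsilon$ are independent centered Gaussians with common variance $(1+o_p(1))\sigma_0^2n$. Their largest square is $(2+o_p(1))\sigma_0^2n\log p$. Also $\max_j\|w_j\|^2\le2n$ with probability tending to one, because $\log p=o(n)$. So, with probability tending to one, some $j>1$ has $(x_j'y)^2\ge\frac12\sigma_0^2n^{1+U}$.

Suppose that a minimizer of $F$ has support $\{1\}$. Then $g_j=x_j'y=O_p(n)$, and $t_j=0$ by \eqref{eq:alpha}. Also $N\sigma^2=O_p(n)$, by \eqref{eq:sigma} and $\|X\beta\|\le\|y\|$. Moving $(\beta_j,t_j)$ from $(0,0)$ to $(g_j/n,\log n)$ changes $\sigma^2F$ by
\[
-\frac{g_j^2}{2n}+\frac{\sigma e^{\mu+\nu}|g_j|}{n^2}+\frac{\sigma^2\log^2n}{2\nu}
\le-\tfrac14\sigma_0^2n^U+O_p(n^r\log n).
\]
The right side is negative with probability tending to one, which contradicts minimality. \qed

\end{document}
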